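# Missing Entries Turn Diagonal Tensor Gradient Flow into Greedy Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what gradient flow (GF) on a canonical polyadic (CP) model learns from vanishing initialization when some off-diagonal entries of a diagonal target are missing. With every entry observed, Yarotsky, Golikov and Gusev showed that GF greedily matches the rank-one terms of the model (atoms) to those of the target (sectors). We prove that missing entries turn this matching into greedy hypergraph coloring: atoms are colors, sectors are vertices, and observed zeros are edges. At order three this needs only a mild condition on repeated indices. At higher orders it holds when conflicts are pairwise.

One consequence is that GF does not minimize rank. With $H$ atoms and $p$ sectors, its expected output rank is at least $(1-1/e)\min\{H,p\}$, even when a rank-one completion exists. Another is that GF with a single atom can run the triangle-free process. For symmetric random masks of density $q$ at order three, we derive the large-system loss curve and show that interpolation has a sharp threshold at width
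$$H_*=p\sqrt{\log\tfrac1{1-q}\big/\log(qp^2)}.$$
A new minrank bound for random hypergraphs shows that $H_*$ is within a constant factor of the smallest rank of any completion.

## 1 Introduction [Appendix A1]

A factorized model usually has many ways to fit incomplete data, and the optimizer chooses among them. Tensor completion is a standard setting for studying this choice. Experiments and partial theory suggest that GF from small initialization adds rank-one terms one at a time, and therefore favors low rank (Razin and Cohen, 2020; Razin et al., 2021). The trajectory theorem behind this picture describes only the first, rank-one phase.

Yarotsky, Golikov and Gusev (2026), cited below as YGG, determined the entire trajectory for a fully observed diagonal target. The initialization gives every atom–sector pair a random activation clock. GF goes through the pairs in clock order and builds a greedy matching.

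The two exclusion rules of this matching have different causes. A sector is not learned twice because its residual has vanished. An atom does not learn two sectors because it would then produce off-diagonal entries, which the loss penalizes. The second rule thus depends on the *zeros* of the target being observed. What replaces it when some of them are not?

We show that an atom then collects sectors for as long as no observed zero lies entirely among them. Its remaining clocks keep running at their original speed, even after the atom has become macroscopic. The resulting process is a greedy coloring. It determines whether training reaches zero loss and which completion is selected.

**Relation to prior work.** The clocks and the division of training into plateaus and transitions are due to YGG, whose matching theorem is the fully observed case of ours. Our rank lower bound extends a method of Golovnev et al. (2017) and Alon et al. (2018) from matrices to tensors. Appendix A1 gives a fuller comparison.

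**Our contributions.**

- **Complete trajectory with missing entries.** The parameters of GF converge to an explicit function of a greedy coloring. For symmetric masks the description holds up to infinite time (Theorem 1).
- **Rank and width for a fixed mask.** The output rank grows with the width, whatever the data require (Corollary 1). We find the exact width needed for almost sure interpolation (Corollary 2) and realize the triangle-free process as a GF (Corollary 3).
- **Large-system laws for random masks.** We obtain a family of loss curves that contains the curve of YGG (Theorem 2), and a sharp interpolation threshold (Theorem 3).
- **Optimality of the threshold.** No completion has rank smaller than the threshold by more than a constant factor (Theorem 4).

## 2 Setup and conflict hypergraphs [Appendix A2]

**Model and masks.** Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $\nu\ge3$, and index tensor entries by $\mathbf i=(i_1,\dots,i_\nu)\in[p]^\nu$. The target $T$ has entries $\lambda_i>0$ at $(i,\dots,i)$ and zeros elsewhere. The parameters are $U=(x_{ki}^{(a)})$, with *atoms* $k\in[H]$, *sectors* $i\in[p]$ and *modes* $a\in[\nu]$. We study

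$$
\widehat T_{\mathbf i}=\sum_{k=1}^H\prod_{a=1}^\nu x_{ki_a}^{(a)},\qquad
L(U)=\frac12\sum_{\mathbf i}w_{\mathbf i}\,|T_{\mathbf i}-\widehat T_{\mathbf i}|^2,\qquad
\dot U=-\nabla L(U). \tag{1}
$$

Over $\mathbb C$, the gradient is taken in the real and imaginary parts. The solution $U^\sigma(t)$ starts from $x_{ki}^{(a)}=\sigma g_{ki}^{(a)}$, where the $g_{ki}^{(a)}$ are independent standard Gaussians over $\mathbb K$.

The weights $w_{\mathbf i}\ge0$ form the *mask*. We assume that the diagonal weights $w_i:=w_{(i,\dots,i)}$ are positive. Let $\Omega$ be the set of off-diagonal tuples of positive weight. The *support* of $\mathbf i$ is the set $\{i_1,\dots,i_\nu\}$. The supports of the tuples in $\Omega$ are the edges of the *conflict hypergraph* $\mathcal G$ on $[p]$. A set of sectors is *independent* if it contains no edge.

**Admissible masks.** A mask is *admissible* if it satisfies one of the following conditions.

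- **(A)** The order is $\nu=3$, and whenever $\Omega$ contains a permutation of $(i,i,j)$, it contains a permutation of $(i,j,j)$.
- **(B)** Whenever distinct $i,j$ occur in a tuple of $\Omega$, all tuples with support $\{i,j\}$ belong to $\Omega$.

The mask is *stable* if it satisfies (B), or if it satisfies (A) and $\Omega$ is invariant under permutations of the modes.

Condition (A) places no restriction on entries with three distinct indices. Condition (B) includes full observation. It also includes regression on sparse inputs, where two sectors conflict exactly when they can be active together (Appendix A2).

**Activation clocks.** Following YGG, let $\mathbf z(s;\mathbf g)$ solve

$$
\frac{dz^{(a)}}{ds}=\prod_{b\ne a}\overline{z^{(b)}},\qquad \mathbf z(0)=\mathbf g\in\mathbb K^\nu,
$$

and let $\tau_\nu(\mathbf g)$ be its blow-up time. We use two facts that they prove for standard Gaussian $\mathbf g$ (YGG, Appendices A2.3, A2.4 and A3.4).

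- **(F1)** Almost surely $0<\tau_\nu(\mathbf g)<\infty$. Its distribution function $F_\nu$ is continuous and strictly increasing on $[0,\infty)$.
- **(F2)** Almost surely, as $s\uparrow\tau_\nu(\mathbf g)$, we have $\|\mathbf z\|_\infty\to\infty$ and $z^{(a)}/\|\mathbf z\|_\infty\to\omega^{(a)}$, where $|\omega^{(a)}|=1$ and $\prod_a\omega^{(a)}=1$.

Let $\omega_{ki}^{(a)}$ be these phases for $\mathbf g_{ki}=(g_{ki}^{(a)})_a$. The clock of the pair $(k,i)$ is
$$\tau_{ki}=\tau_\nu(\mathbf g_{ki})/(w_i\lambda_i).$$
It is measured in the *slow time* $\theta=\sigma^{\nu-2}t$. The clocks are independent and almost surely distinct.

## 3 Vanishing initialization yields greedy coloring [Appendix A3]

**Greedy coloring process.** Start with empty color classes $\mathcal C_1,\dots,\mathcal C_H$ and examine the pairs in increasing order of their clocks. Accept $(k,i)$, adding $i$ to $\mathcal C_k$, if $i$ is still uncolored and $\mathcal C_k\cup\{i\}$ is independent.

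Let $\mathcal C_k(\theta)$ be the classes at time $\theta$, and let $\mathcal T_*$ be the set of accepted clocks. Define the parameter point $U_*(\theta)$ by

$$
x_{ki}^{(a)}=\lambda_i^{1/\nu}\,\omega_{ki}^{(a)}\,\mathbf 1\{i\in\mathcal C_k(\theta)\}.
$$

Since the classes are independent, its loss is

$$
L_*(\theta)=\frac12\sum_{i\text{ uncolored at }\theta}w_i\lambda_i^2 .
$$

**Theorem 1 (Greedy coloring limit).** *Fix $p,H,\nu$ and an admissible mask. For almost every realization of $(g_{ki}^{(a)})$, the following statements hold.*

1. *As $\sigma\to0$,*
$$U^\sigma(\sigma^{2-\nu}\theta)\longrightarrow U_*(\theta)$$
*uniformly on compact subsets of $[0,\infty)\setminus\mathcal T_*$. In particular, the loss converges there to $L_*(\theta)$.*
2. *Suppose that the mask is stable, or that every sector is eventually colored. Then the convergence is also uniform on $[\Theta,\infty)$ for each $\Theta>\max\mathcal T_*$. For all sufficiently small $\sigma$, the trajectory $U^\sigma(t)$ converges as $t\to\infty$ to a local minimum whose loss is exactly $L_*(\infty)$.*

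Under full observation, independent sets have at most one element, and part 1 recovers the matching theorem of YGG.

The limit depends on the off-diagonal weights only through their positivity. For example, suppose that input features are active independently with a small probability $\pi$, and that $H<p$. At fixed $p$, one atom holding all sectors has relative loss $O(\pi)$. Nevertheless, all pairs conflict, so GF leaves $p-H$ sectors unlearned forever.

**Proof idea.** If $\mathcal C_k\cup\{i\}$ contains an edge, an observed zero depends linearly on a small coordinate of $(k,i)$. That coordinate is damped at a rate of order one, which stops the clock. If the set is independent and $i$ is uncolored, all off-diagonal forces on $(k,i)$ have higher order than the drive from the target, so the clock is undisturbed.

The delicate pairs are those in sectors owned by another atom. They feel a force from the owner that could have the same order as the drive. A combinatorial argument shows that each such force acts on a damped coordinate or contains a damped factor.

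## 4 Rank, width and the triangle-free process [Appendix A4]

Let $\widehat T_*=\widehat T(U_*(\infty))$. We say that GF *interpolates* if $L(U^\sigma(t))\to0$ as $t\to\infty$ for all sufficiently small $\sigma$. For stable masks, Theorem 1 shows that this happens exactly when every sector is colored.

**Corollary 1 (Rank grows with width).** *For every admissible mask,*

$$
\mathbb E\operatorname{rank}\widehat T_*\ \ge\ H\bigl(1-(1-1/H)^p\bigr)\ \ge\ (1-1/e)\min\{H,p\}.
$$

*As $\min\{H,p\}\to\infty$, the rank is at least $(1-1/e-o(1))\min\{H,p\}$ with probability tending to one. With probability at least $1-\binom p2/H$, we have $\widehat T_*=T$.*

The bound holds even for $\Omega=\varnothing$, where a completion of rank one exists. A sector has no preference for an atom that is already in use.

Let $\Delta(\mathcal G)$ be the largest number of inclusion-minimal edges that share one vertex and are otherwise disjoint. For a graph, this is the maximum degree.

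**Corollary 2 (Width for almost sure interpolation).** *For a stable mask, GF interpolates with probability one if and only if $H>\Delta(\mathcal G)$.*

Now take $\nu=3$, $H=1$ and $w_i=\lambda_i=1$. The sectors are examined in uniformly random order, so GF runs the random greedy independent set algorithm (see Bennett and Bohman, 2016). Every 3-uniform hypergraph can occur.

**Corollary 3 (Triangle-free process).** *In this setting, let the sectors be the edges of $K_n$, and let $\Omega$ consist of the ordered triples of edges that form triangles. Then the sequence of learned sectors has the law of the triangle-free process. With probability tending to one as $n\to\infty$, the final graph has $(\frac1{2\sqrt2}+o(1))n^{3/2}\sqrt{\log n}$ edges and independence number at most $(1+o(1))\sqrt{2n\log n}$.*

The two asymptotic statements are the theorems of Bohman and Keevash (2021) and Fiz Pontiveros et al. (2020) on that process. Thus rank-one completion by GF constructs Ramsey graphs.

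## 5 Large-system limit for random masks [Appendix A5]

**Random masks.** Let $\nu=3$. Declare each subset of $[p]$ of size two or three to be an edge independently with probability $q$, independently of the initialization. Give weight one to the diagonal and to tuples whose support is an edge, and weight zero to all other tuples. This mask is stable, and each off-diagonal entry is observed with probability $q$.

A class of size $n$ can accept a given new sector with probability

$$
b_n=(1-q)^{n(n+1)/2},\qquad b_0=1.
$$

**Proportional width.** Let $(Y_u)_{u\ge0}$ be the pure birth process that starts at $0$ and jumps from $n$ to $n+1$ at rate $b_n$. Define $\ell_{\alpha,q}$ by

$$
u'(s)=1-\alpha\,\mathbb EY_{u(s)},\qquad u(0)=0,\qquad \ell_{\alpha,q}(s)=u'(s). \tag{2}
$$

**Theorem 2 (Large-system loss curve).** *Fix $q\in(0,1]$, let all $\lambda_i=1$, and let $H/p\to\alpha\in(0,\infty)$. Put $t(s)=\sigma^{-1}F_3^{-1}(s/p)$. For all $S,\delta>0$,*

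$$
\lim_{p\to\infty}\limsup_{\sigma\downarrow0}\ \mathbb P\Bigl(\sup_{0\le s\le S}\Bigl|\tfrac2pL\bigl(U^\sigma(t(s))\bigr)-\ell_{\alpha,q}(s)\Bigr|>\delta\Bigr)=0 .
$$

At $q=1$ we have $\mathbb EY_u=1-e^{-u}$, and (2) becomes $\ell'=-\ell(\alpha-1+\ell)$. This is the Random Edge curve (Arnosti, 2022; YGG), which tends to $(1-\alpha)_+$. For $q<1$, the mean $\mathbb EY_u$ is unbounded, so $\ell_{\alpha,q}(s)\to0$ for every $\alpha>0$. The critical width must therefore be sought on a smaller scale.

**Critical width.** Fix $\eta>0$ and allow $q=q(p)$ to vary in the range

$$
p^{-2+\eta}\le q\le1-\eta. \tag{3}
$$

Set

$$
\kappa=\log\frac1{1-q},\qquad H_*=p\sqrt{\frac{\kappa}{\log(qp^2)}} .
$$

**Theorem 3 (Sharp interpolation threshold).** *Assume (3), let the $\lambda_i>0$ be arbitrary deterministic amplitudes, and let $H/H_*\to h\in(0,\infty]$. The fraction of sectors eventually colored converges in probability to $\min\{1,h\}$. The probability that GF interpolates tends to one if $h>1$ and to zero if $h<1$.*

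## 6 Beyond colorings: the minimum completion rank [Appendix A6]

A general completion need not come from a coloring, because different atoms may cancel on observed zeros. For random masks, such cancellation saves at most a constant factor.

**Theorem 4 (Minrank of a random hypergraph).** *Assume (3). With probability tending to one, every tensor over $\mathbb K$ that has nonzero diagonal entries and vanishes on $\Omega$ has CP rank at least*

$$
\frac p{43}\sqrt{\frac{\kappa}{\log p}}\ \ge\ \frac{\sqrt\eta}{43}\,H_* .
$$

By Theorems 3 and 4, the minimum completion rank has order $H_*$. GF attains this order when its width is just above the threshold.

Extra width destroys this near-optimality. For $q=p^{-\beta}$ with $0<\beta<2$, the minimum rank is $p^{1-\beta/2+o(1)}$. By Corollary 1, GF with $H\ge p$ selects a completion of rank at least $0.63p$ with probability tending to one.

## 7 Discussion

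**Results and significance.** We have determined the complete vanishing-initialization trajectory for a family of underdetermined tensor problems, including the completion that is selected. Learning is incremental throughout. However, each step learns one sector, and the choice of atom ignores rank. In this family, low rank must be imposed through the width.

**Why order three is special.** Consider two uncolored sectors that conflict with a class only jointly. They can exert a cubic damping force on each other, while the drive has degree $\nu-1$. At order three the damping is negligible. From order four onward this comparison fails, and condition (B) excludes the interaction. We make no claim about general hypergraphs at higher order.

**Limitations and open directions.** The target is diagonal in the basis of the mask, and its diagonal is observed. Our results therefore say nothing about completion of incoherent tensors. We send $\sigma\to0$ before $p\to\infty$ and give no rate. For masks that are not stable, an incomplete coloring is controlled only on bounded slow-time intervals. The best constant in Theorem 4 remains open.

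### AI use statement

This manuscript, including its proofs, was written by an AI system. No numerical experiments were performed.

---

## A1 Introduction: context and related work [Section 1]

### A1.1 Incremental tensor learning and completion

**Prior work.** Ge et al. (2021) prove deflation for a modified flow on orthogonal tensors. Greedy one-to-one assignments between model and target components appear in Ben Arous et al. (2024) and Ren et al. (2025). YGG derive the full matching trajectory for ordinary CP gradient flow.

For completion, Razin et al. (2021) prove that GF initially follows a rank-one trajectory. They assume nonzero observations and a dominant initial atom, so Corollary 1 does not contradict their theorem. Bai et al. (2024) show that disconnected observations can prevent rank minimization in matrix completion.

**Our contribution and differences.** The proof of YGG confines each activated atom to one sector. Here an atom may activate repeatedly, and some of its microscopic coordinates must be tracked through its own activations. Lemma 1 supplies this control, and Lemma 2 replaces their use of the atom-wise balance invariant. The rank gap in Section 6 is polynomial and occurs for random masks.

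### A1.2 Sharing of atoms between features

**Prior work.** Elhage et al. (2022) relate the sharing of neurons to feature sparsity and co-occurrence. Lecomte et al. (2023) explain some sharing through collisions between the neurons favored at initialization. The occupancy count in Corollary 1 uses the same idea.

**Our contribution and differences.** For the CP model, Theorem 1 gives a proved rule for which features share an atom and when each is learned.

### A1.3 Random coloring and minrank

**Prior work.** The analysis of greedy coloring by deferred decisions goes back to Grimmett and McDiarmid (1975). Theorem 2 uses the differential-equation method (Wormald, 1995). Golovnev et al. (2017) bound the minrank of random graphs by finding submatrices with sparse bases. Alon et al. (2018) extend this to all fields by counting zero-patterns.

**Our contribution and differences.** Theorems 2 and 3 apply these standard probabilistic methods to the process derived from GF. Theorem 4 follows the sparse-basis strategy. Its additional step is to sample three independent bases of one matroid with uniform marginals. This produces the square-root scale that matches Theorem 3.

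## A2 Setup and conflict hypergraphs: technical preliminaries [Section 2]

**Exact equations.** The flow exists for all time, because energy dissipation gives $\|U(t)-U(0)\|^2\le tL(U(0))$. Put $P_{ki}=\prod_ax_{ki}^{(a)}$ and $r_i=\lambda_i-\sum_kP_{ki}$. Differentiating (1) gives

$$
\dot x_{ki}^{(a)}=w_ir_i\prod_{b\ne a}\overline{x_{ki}^{(b)}}-\gamma_{ki}^{(a)}x_{ki}^{(a)}-\phi_{ki}^{(a)}, \tag{4}
$$

where

$$
\gamma_{ki}^{(a)}=\sum_{\substack{\mathbf i\in\Omega\\ i_a=i}}w_{\mathbf i}\prod_{b\ne a}|x_{ki_b}^{(b)}|^2\ \ge0,
\qquad
\phi_{ki}^{(a)}=\sum_{j\ne k}\sum_{\substack{\mathbf i\in\Omega\\ i_a=i}}w_{\mathbf i}\,x_{ji}^{(a)}\prod_{b\ne a}x_{ji_b}^{(b)}\overline{x_{ki_b}^{(b)}} .
$$

We call the first term in (4) the *drive*.

**Sparse inputs.** Let $S\subseteq[p]$ be random, with $\mathbb P(i\in S)>0$ for all $i$. Given $S$, let $\xi^{(1)},\dots,\xi^{(\nu)}$ be independent standard Gaussian vectors supported on $S$. Distinct monomials are uncorrelated, so

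$$
\tfrac12\,\mathbb E\bigl|\langle T-\widehat T,\ \xi^{(1)}\otimes\cdots\otimes\xi^{(\nu)}\rangle\bigr|^2
$$

is the loss (1) with $w_{\mathbf i}=\mathbb P(\{i_1,\dots,i_\nu\}\subseteq S)$. These weights satisfy (B).

## A3 Vanishing initialization yields greedy coloring: proof [Section 3]

Fix a realization with finite, distinct clocks for which (F2) holds for every pair. Constants may depend on this realization and on the fixed data, but not on $\sigma$.

Let $\theta_1<\dots<\theta_M$ be the accepted clocks. *Stage $m$* refers to the coloring after $m$ acceptances. At a given stage we use the following terms.

- The coordinates of accepted pairs are *large*. All other coordinates are *small*.
- A pair $(k,i)$ is *available* if $i$ is uncolored and $\mathcal C_k\cup\{i\}$ is independent.
- A small coordinate $x_{ki}^{(a)}$ is *pinned* if some $\mathbf i\in\Omega$ has $i_a=i$ and $i_b\in\mathcal C_k$ for all $b\ne a$.

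The set of available pairs decreases with $m$. The next accepted pair is the available pair with the smallest clock, and no pair is available at stage $M$.

If $\mathcal C_k\cup\{i\}$ contains an edge, that edge contains $i$. Either admissibility condition then provides a tuple in $\Omega$ with one index equal to $i$ and all others in $\mathcal C_k$. For a stable mask, the position of $i$ is arbitrary. This proves:

**(P)** *If $\mathcal C_k\cup\{i\}$ is not independent, at least one coordinate of $(k,i)$ is pinned. For a stable mask, all of them are.*

### A3.1 Forces in a colored background

**Lemma 1 (Force estimates).** *Fix a stage and a constant $B\ge1$. Suppose that, in modulus, all coordinates are at most $B$, small coordinates are at most $\mu\le1$, and pinned coordinates are at most $\beta$.*

*(a) Every small coordinate satisfies $\frac d{dt}|x|\le-\gamma|x|+C\mu^{\nu-1}$ almost everywhere.*

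*(b) Every available pair satisfies*
$$\dot x_{ki}^{(a)}=w_i\lambda_i\prod_{b\ne a}\overline{x_{ki}^{(b)}}+O(\mu^\nu).$$

*(c) Every small, unpinned coordinate satisfies $|\phi|\le C(\mu^\nu+\beta\mu^{\nu-2})$.*

*(d) Suppose that the bounds $B$ and $\mu$ hold on a time interval $I$, and that the coordinates of an accepted pair have moduli at least $\rho>0$ there. Then*

$$
\dot x_{ki}^{(a)}=w_i(\lambda_i-P_{ki})\prod_{b\ne a}\overline{x_{ki}^{(b)}}+e_ax_{ki}^{(a)},
\qquad
\int_I|e_a|\,dt\le C\,\frac{\mu^2+\mu^\nu|I|}{\rho^2}.
$$

*Proof.* The classes are disjoint, so each factor $x_{ji_b}^{(b)}\overline{x_{ki_b}^{(b)}}$ in $\phi$ is $O(\mu)$. Hence the terms indexed by $j$ are $O(\mu^{\nu-1})$, and they are $O(\mu^\nu)$ unless $i\in\mathcal C_j$. In particular, $\phi=O(\mu^\nu)$ for available pairs and for accepted pairs.

(a) The drive on a small coordinate is $O(\mu^{\nu-1})$, and so is $\phi$.

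(b) Since $i$ is uncolored, $r_i=\lambda_i+O(\mu^\nu)$. It remains to show that $\gamma=O(\mu^{\nu-1})$. An available pair has no pinned coordinate, so each summand of $\gamma$ contains a squared small factor. This gives $\gamma=O(\mu^2)$, which suffices under (A). Under (B), no tuple of $\Omega$ containing $i$ meets $\mathcal C_k$, so $\gamma=O(\mu^{2\nu-2})$.

(c) We need only consider a term $(j,\mathbf i)$ with $i\in\mathcal C_j$. If it contains a pinned factor $x_{ji_b}^{(b)}$ with $b\ne a$, it is $O(\beta\mu^{\nu-2})$.

Under (B), choose $b$ with $i_b\ne i$. The tuple with $i_b$ in position $b$ and $i$ elsewhere belongs to $\Omega$. Thus $i_b\notin\mathcal C_j$, and $x_{ji_b}^{(b)}$ is pinned.

Under (A), consider the two indices in positions other than $a$. If one of them lies outside $\mathcal C_j\cup\mathcal C_k$, its factor is at most $\mu^2$ and the term is $O(\mu^3)$. Otherwise both lie in this union. They cannot both lie in $\mathcal C_j$, which is independent. They cannot both lie in $\mathcal C_k$, because $x_{ki}^{(a)}$ is unpinned. So exactly one of them, say $i_b$, lies in $\mathcal C_k$. The tuple $\mathbf i$ then pins $x_{ji_b}^{(b)}$.

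(d) We have $r_i=\lambda_i-P_{ki}+O(\mu^\nu)$, so $e_a=-\gamma_{ki}^{(a)}+O(\mu^\nu/\rho)$. For a small coordinate, multiplying (a) by $|x|$ and integrating gives

$$
\int_I\gamma|x|^2\,dt\le C(\mu^2+\mu^\nu|I|). \tag{5}
$$

For a large coordinate, $\gamma|x|^2$ is a sum of terms $w_{\mathbf i}\prod_b|x_{ki_b}^{(b)}|^2$ with $\mathbf i\in\Omega$. Each such tuple has an index outside $\mathcal C_k$. The term therefore also occurs in $\gamma|x|^2$ for a small coordinate. Hence (5) holds for large coordinates too, and division by $\rho^2$ finishes the proof. ∎

### A3.2 Capture of one sector

**Lemma 2 (Capture under an integrable perturbation).** *Fix $w,\lambda>0$ and numbers $\omega_a$ of modulus one with $\prod_a\omega_a=1$. Let $x_1,\dots,x_\nu$ be nonvanishing $C^1$ functions on an interval starting at $0$, with*

$$
\dot x_a=w(\lambda-P)\prod_{b\ne a}\overline{x_b}+e_ax_a,\qquad P=\prod_ax_a .
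$$

*Suppose that $\sum_a\int|e_a|\le\delta$ and $|x_a(0)/(A_0\omega_a)-1|\le\delta$, where $0<A_0\le\lambda^{1/\nu}$. If $\delta$ is small enough, there is a nondecreasing function $A$ such that*

$$
x_a=A\,\omega_a(1+O(\delta)),\qquad
(1-C\delta)A_0\le A\le(1+C\delta)\lambda^{1/\nu},\qquad
\lambda-A(t)^\nu\le\frac{CA_0^{2-\nu}}t .
$$

*All constants depend only on $w,\lambda,\nu$.*

*Proof.* Rescale time so that $w=1$. Write $x_a=\omega_ae^{u_a+\mathrm i\varphi_a}$ with $\varphi_a(0)=O(\delta)$. Put $\psi=\sum_a\varphi_a$, $W_a=|P|e^{-2u_a}$ and $W=\sum_aW_a$. Then

$$
\dot u_a=W_a(\lambda\cos\psi-|P|)+\operatorname{Re}e_a,\qquad
\dot\varphi_a=-\lambda W_a\sin\psi+\operatorname{Im}e_a .
$$

**Step 1: phases.** While $|\psi|\le1$, we have almost everywhere
$$\tfrac d{dt}|\psi|\le-\lambda W|\sin\psi|+\textstyle\sum_a|e_a|.$$
Thus $|\psi|+\int W|\sin\psi|=O(\delta)$ throughout. It follows that $\varphi_a=O(\delta)$ and $\int W(1-\cos\psi)=O(\delta)$.

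**Step 2: overshoot.** Summing the equations for $u_a$ gives
$$\tfrac d{dt}\log_+(|P|/\lambda)\le-W(|P|-\lambda)_++\textstyle\sum_a|e_a|.$$
Hence $|P|\le(1+C\delta)\lambda$ and $\int W(|P|-\lambda)_+=O(\delta)$. Together with Step 1, this yields

$$
\dot u_a=W_a(\lambda-|P|)_++\tilde e_a,\qquad \int|\tilde e_a|=O(\delta).
$$

**Step 3: balance and growth.** If $u_a\ge u_b$, then $W_a\le W_b$. Therefore $\frac d{dt}|u_a-u_b|\le|\tilde e_a|+|\tilde e_b|$, and $u_a-u_b=O(\delta)$. Define
$$A(t)=|P(t)|^{1/\nu}\exp\Bigl(\int_0^t\textstyle\sum_a|\tilde e_a|\Bigr).$$
Then $|x_a|=A(1+O(\delta))$ and $|P|\le A^\nu$, so

$$
\dot A\ \ge\ A\,\frac W\nu\,(\lambda-|P|)_+\ \ge\ \tfrac12A^{\nu-1}(\lambda-A^\nu)_+ .
$$

Thus $A$ is nondecreasing and obeys the stated two-sided bound. Integrating the derivative of $A^{2-\nu}$ gives $A(0)^{2-\nu}\ge\frac{\nu-2}2\,t\,(\lambda-A(t)^\nu)_+$, which is the last claim. ∎

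### A3.3 Induction over the accepted pairs

Set
$$R=\log\log(1/\sigma),\qquad\varepsilon=\sigma R,\qquad \boldsymbol\zeta_{ki}(\theta)=\mathbf z(w_i\lambda_i\theta;\mathbf g_{ki}).$$
Let $t_m$ be the first time at which the profile $\boldsymbol\zeta(\sigma^{\nu-2}t)$ of the $m$th accepted pair has sup norm $R$. Put $t_m'=t_m+\sigma^{2-\nu}R^{-1/2}$. In slow time, both $t_m$ and $t_m'$ tend to $\theta_m$.

Set also $t_0'=0$ and $t_{M+1}=\sigma^{2-\nu}\Theta$, where $\Theta>\theta_M$ is arbitrary and fixed. We call $[t_m',t_{m+1}]$ the $m$th *plateau* and $[t_m,t_m']$ the $m$th *transition*.

We prove the following statements at stage $m$ by induction.

- **(I$_m$)** At time $t_m'$, each large coordinate equals $\lambda_i^{1/\nu}\omega_{ki}^{(a)}+o(1)$.
- **(II$_m$)** At time $t_m'$, all small coordinates have modulus at most $K_m\sigma$, for a constant $K_m$.
- **(III$_m$)** On $[0,t_m']$, each available pair satisfies

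$$
\dot x_{ki}^{(a)}=w_i\lambda_i\prod_{b\ne a}\overline{x_{ki}^{(b)}}+O(\varepsilon^\nu). \tag{6}
$$

They hold for $m=0$.

**Tracking.** Suppose that a pair satisfies (6) from time $0$ over a bounded slow-time interval on which $\|\boldsymbol\zeta_{ki}\|_\infty\le R$. In slow time, $\mathbf x_{ki}/\sigma$ solves the equation of $\boldsymbol\zeta_{ki}$ with error $O(\sigma R^\nu)$ and the same initial value. Within distance one of the profile, the vector field has Lipschitz constant $O(R^{\nu-2})$. Gronwall's inequality gives

$$
\|\mathbf x_{ki}/\sigma-\boldsymbol\zeta_{ki}\|_\infty\le C\sigma R^\nu e^{CR^{\nu-2}}=o(1). \tag{7}
$$

**Step 1: the plateau.** Assume (I$_m$)–(III$_m$). Let $I$ be the maximal initial part of the $m$th plateau on which:

- large coordinates have moduli in $[\frac12\lambda_i^{1/\nu},2\lambda_i^{1/\nu}]$;
- coordinates of available pairs have moduli at most $2\varepsilon$;
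- all other small coordinates have moduli at most $(K_m+1)\sigma$.

Lemma 1 applies on $I$ with $\mu=2\varepsilon$, and $|I|=O(\sigma^{2-\nu})$. We strictly improve each bound.

*Large coordinates.* Lemma 1(d) gives $\int_I|e_a|=O(\sigma^2R^\nu)=o(1)$. Lemma 2 with $A_0=\lambda_i^{1/\nu}$ shows that these coordinates remain equal to $\lambda_i^{1/\nu}\omega_{ki}^{(a)}+o(1)$. In particular, $r_i=o(1)$ uniformly on $I$ for every colored sector.

*Available pairs.* Lemma 1(b) extends (6) to $I$. The profile of the next accepted pair is bounded by $R$ until $t_{m+1}$. All other available profiles are bounded by a constant there, since their clocks exceed $\theta_{m+1}$. By (7), the coordinates are at most $\varepsilon+o(\sigma)$.

*Pinned coordinates.* These have $\gamma\ge c>0$. By Lemma 1(a), they are bounded by

$$
\beta(t)=K_m\sigma e^{-c(t-t_m')}+C\varepsilon^{\nu-1}\le(K_m+o(1))\sigma .
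$$

Moreover, $\int_I\beta\,dt=O(\sigma R^{\nu-1})$.

*Remaining coordinates.* Consider a small, unpinned coordinate of an unavailable pair $(k,i)$. If $i$ is colored, its drive is $o(\sigma^{\nu-1})$. If $i$ is uncolored, (P) shows that another coordinate of the pair is pinned, so its drive is $O(\beta\varepsilon^{\nu-2})$. By Lemma 1(c) and $\gamma\ge0$, its modulus increases by at most

$$
o(\sigma^{\nu-1})\,|I|+C\int_I(\varepsilon^\nu+\beta\varepsilon^{\nu-2})\,dt
=o(\sigma)+O(\sigma^2R^\nu+\sigma R^{\nu-1}\varepsilon^{\nu-2})=o(\sigma).
$$

By continuity, $I$ is the whole plateau. On it, $U^\sigma=U_*(\theta_m)+o(1)$ uniformly, where $\theta_0=0$.

If $m<M$, then (7) and (F2) show that at time $t_{m+1}$ the next accepted pair has coordinates $\varepsilon\,\omega_{ki}^{(a)}(1+o(1))$. Every other small coordinate is then at most $K\sigma$, for some constant $K$.

**Step 2: the transition.** Pass to stage $m+1$, so that the new pair counts as large. Let $I$ be the maximal initial part of $[t_{m+1},t_{m+1}']$ on which small coordinates have moduli at most $(K+1)\sigma$ and large coordinates have moduli in $[\varepsilon/2,\,2\lambda_i^{1/\nu}]$.

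Apply Lemma 1 with $\mu=(K+1)\sigma$. By part (a), the modulus of a small coordinate increases by at most $C\sigma^{\nu-1}|I|=O(\sigma R^{-1/2})$. By part (d), every accepted pair has
$$\int_I|e_a|\,dt=O(\sigma^2/\varepsilon^2)=o(1).$$

Apply Lemma 2 with $A_0=\lambda_i^{1/\nu}$ to the old pairs and with $A_0=\varepsilon$ to the new pair. All the bounds defining $I$ improve strictly, so $I$ is the whole transition. The old pairs move by $o(1)$. At the end of the transition, the new pair satisfies

$$
\lambda_i-A^\nu\le\frac{C\varepsilon^{2-\nu}}{\sigma^{2-\nu}R^{-1/2}}=CR^{5/2-\nu}=o(1).
$$

This proves (I$_{m+1}$) and (II$_{m+1}$). A pair available at stage $m+1$ was available at stage $m$, so Step 1 and Lemma 1(b) give (III$_{m+1}$).

This completes the induction. For large $\Theta$ and small $\sigma$, a compact set avoiding $\mathcal T_*$ is covered by the plateaus, each point lying in the plateau of its own stage. Part 1 of Theorem 1 follows.

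### A3.4 Convergence for infinite time

Write $U_\infty=U_*(\infty)$ and $L_\infty=L_*(\infty)$. We first show that $U_\infty$ is a local minimum. If all sectors are colored, this is clear because $L_\infty=0$.

Otherwise the mask is stable. By (P), all coordinates in uncolored sectors are pinned at stage $M$. For $U$ near $U_\infty$, let $\rho$ be their largest modulus, attained by $x_{ki}^{(a)}$, and let $\mathbf i$ be a tuple that pins this coordinate.

Atom $k$ contributes at least $c\rho$ in modulus to $\widehat T_{\mathbf i}$. Each other atom contributes at most $\rho\,\|U-U_\infty\|^{\nu-1}$. Hence $|\widehat T_{\mathbf i}|\ge c\rho/2$ near $U_\infty$. The loss on uncolored diagonal entries can fall by at most $C\rho^\nu$, and all other terms are nonnegative. Therefore

$$
L(U)-L_\infty\ge c'\rho^2-C\rho^\nu\ge0
$$

in a neighborhood of $U_\infty$.

We finish with the stability argument of Absil and Kurdyka (2006). Since $L$ is real analytic, the Łojasiewicz inequality gives $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla L\|\ge c(L-L_\infty)^\vartheta$ near $U_\infty$. While the flow stays in this neighborhood and $L>L_\infty$,

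$$
\|\dot U\|\le-\frac1{c(1-\vartheta)}\,\frac d{dt}(L-L_\infty)^{1-\vartheta}.
$$

If $L=L_\infty$ there, the flow is stationary.

At slow time $\Theta$, part 1 places $U^\sigma$ within $o(1)$ of $U_\infty$. The inequality bounds its subsequent path length by $o(1)$. It therefore never leaves the neighborhood, and it converges to a critical point. By the Łojasiewicz inequality, that point has loss $L_\infty$, so it is a local minimum. This proves part 2. ∎

## A4 Rank, width and the triangle-free process: proofs [Section 4]

*Proof of Corollary 1.* Let $N$ be the number of nonempty final classes. Clearly $\operatorname{rank}\widehat T_*\le N$. One sector from each such class spans a diagonal subtensor with $N$ nonzero entries, so equality holds.

Let $f(i)$ be the atom with the earliest clock in sector $i$. The $f(i)$ are independent and uniform on $[H]$. When $(f(i),i)$ is examined, $i$ is uncolored. Either the pair is accepted or $\mathcal C_{f(i)}$ is already nonempty. Hence $N\ge|f([p])|$.

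The mean of $|f([p])|$ is $H(1-(1-1/H)^p)\ge H(1-e^{-p/H})\ge(1-1/e)\min\{H,p\}$. Its variance is at most its mean, since occupancy indicators are negatively correlated. Chebyshev's inequality gives the second claim.

With probability at least $1-\binom p2/H$, the map $f$ is injective. By induction, each pair $(f(i),i)$ then meets an empty class and is accepted. This gives $\widehat T_*=T$. ∎

*Proof of Corollary 2.* If $i$ stays uncolored, each set $\mathcal C_k\cup\{i\}$ contains a minimal edge through $i$. These $H$ edges are disjoint away from $i$, so $H\le\Delta(\mathcal G)$.

Conversely, let $S_1,\dots,S_H$ be minimal edges through $i$ that are otherwise disjoint. By (F1), every ordering of the clocks has positive probability. Take an ordering that begins with the pairs $(k,j)$ for $j\in S_k\setminus\{i\}$. By minimality, all of them are accepted. Then $i$ can never be colored. Theorem 1(2) transfers both conclusions to GF. ∎

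*Proof of Corollary 3.* The mask is stable. The coloring examines the edges of $K_n$ in uniformly random order and keeps each edge that creates no triangle. This is the definition of the triangle-free process. The estimates are the cited theorems. ∎

## A5 Large-system limit for random masks: proofs [Section 5]

**Lemma 3 (Deferred decisions).** *Condition on the order of the pairs. When $(k,i)$ is examined with $i$ uncolored, it is accepted with conditional probability $b_{|\mathcal C_k|}$, given all earlier decisions.*

*Proof.* Reveal whether $S\cup\{i\}$ is an edge for each $S\subseteq\mathcal C_k$ of size one or two. There are $n(n+1)/2$ such sets when $|\mathcal C_k|=n$. None has been revealed before. Indeed, an earlier test for $(k',i')$ involved only $i'$ and colored sectors. It could involve the same set only if $i'=i$, which forces $k'=k$ because the classes are disjoint. ∎

### A5.1 The loss curve

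*Proof of Theorem 2.* After $j$ examined pairs, let $X_j=(\ell,(h_n)_{n\ge0})$. Here $\ell$ is the fraction of uncolored sectors and $h_n$ is the fraction of classes of size $n$. We regard $X_j$ as a point in the Hilbert space of square-summable sequences.

The order of the pairs is uniform, and we reveal it one pair at a time. For $j=O(p)$, the next pair is uniform on $[H]\times[p]$ up to total variation error $O(1/p)$. By Lemma 3,

$$
\mathbb E[X_{j+1}-X_j\mid\text{past}]=H^{-1}\bigl(V(X_j)+o(1)\bigr)
$$

uniformly, where, with $b_{-1}h_{-1}=0$,

$$
V(\ell,h)=\Bigl(-\alpha\ell\sum_nb_nh_n,\ \ \bigl(\ell\,(b_{n-1}h_{n-1}-b_nh_n)\bigr)_{n\ge0}\Bigr).
$$

The field $V$ is Lipschitz on bounded sets because $(b_n)$ is square summable. Each increment of $X_j$ has norm $O(1/p)$. By Doob's inequality, the martingale part over $O(p)$ steps has supremum $O(p^{-1/2})$ in $L^2$. Gronwall's inequality then shows that $X_{\lfloor Hs\rfloor}$ converges in probability, locally uniformly in $s$, to the solution of $X'=V(X)$ with the same initial value.

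By the forward equations of the birth process, this solution is
$$h_n(s)=\mathbb P(Y_{u(s)}=n),\qquad\ell(s)=\ell_{\alpha,q}(s).$$

The number of clocks below $F_3^{-1}(s/p)$ is binomial with parameters $Hp$ and $s/p$. It therefore equals $Hs+o(p)$ in probability. For fixed $s$, this time is almost surely not a clock, so Theorem 1 gives the claimed limit at $s$. The GF loss is monotone and $\ell_{\alpha,q}$ is continuous. Convergence on a sufficiently fine finite grid thus gives uniformity on $[0,S]$. ∎

### A5.2 The interpolation threshold

*Proof of Theorem 3.* Condition on the clock order, which is independent of the mask. Put $D=qp^2\ge p^\eta$ and $n_*=p/H_*=\sqrt{\log D/\kappa}$. Under (3), the ratio $\kappa/q$ is bounded above and below, and $n_*\to\infty$. For every fixed $c>0$,

$$
H_*=D^{1/2+o(1)},\qquad b_{\lfloor cn_*\rfloor}=D^{-c^2/2+o(1)}. \tag{8}
$$

**Step 1: upper bound.** Let $h<\infty$ and $c>1$. By Lemma 3 and (8), the expected number of acceptances into classes of current size at least $cn_*$ is at most $Hp\,b_{\lfloor cn_*\rfloor}=o(p)$. There are at most $H(cn_*+1)$ other acceptances. With probability tending to one, the colored fraction is therefore at most $ch+o(1)$.

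**Step 2: lower bound.** Let $0<c<1$ and $0<\delta<1$. Consider the event that a given sector, while uncolored, is rejected by at least $\delta H$ classes of current size at most $cn_*$. By Lemma 3 and (8), its probability is at most

$$
\exp\bigl(-\delta H\,b_{\lfloor cn_*\rfloor}\bigr)\le\exp\bigl(-D^{(1-c^2)/2+o(1)}\bigr)=o(1/p).
$$

With probability tending to one, this happens to no sector. A sector that stays uncolored is rejected by every class, and classes only grow. Hence either all sectors are colored, or at least $(1-\delta)H$ final classes have size above $cn_*$. In the second case, the colored fraction is at least $(1-\delta)cH/H_*$.

If $h>1$, the second case is impossible for $c$ close to one and $\delta$ small. For $h\le1$, letting $c\to1$ in both steps and $\delta\to0$ gives the limiting fraction $h$. Theorem 1(2) yields the statements about interpolation. ∎

## A6 Beyond colorings: proof of the rank bound [Section 6]

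We use two known results.

- **Base polytope (Edmonds, 1971).** For a matroid on $V$ with rank function $\operatorname{rk}$, the convex hull of the indicator vectors of bases consists of all $y\ge0$ such that $\sum_{i\in W}y_i\le\operatorname{rk}W$ for every $W\subseteq V$, with equality for $W=V$.
- **Zero-patterns (Rónyai et al., 2001).** Over any field, a list of $m$ polynomials of degree at most $d$ in $n$ variables has at most $\binom{md+n}n$ patterns of zero and nonzero values.

*Proof of Theorem 4.* Let $X$ be a tensor of CP rank $r$ with nonzero diagonal entries. Collect the $i$th coordinates of its $3r$ factors into a vector $\mathbf v_i\in\mathbb K^{3r}$. Then $X_{ijl}=\Phi(\mathbf v_i,\mathbf v_j,\mathbf v_l)$ for a trilinear form $\Phi$.

**Step 1: a sparse cross.** Put $\operatorname{rk}W=\dim\operatorname{span}\{\mathbf v_i:i\in W\}$. Choose a nonempty $V\subseteq[p]$ minimizing $\delta=\operatorname{rk}V/|V|$. Then $0<\delta\le3r/p$. By minimality, the constant vector $\delta$ lies in the base polytope of the matroid on $V$. There is thus a random basis that contains each element with probability $\delta$.

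Take three independent copies $I_1,I_2,I_3$. The *cross* consists of the triples $\mathbf i\in V^3$ with $i_a\in I_a$ for at least two values of $a$. A given triple belongs to it with probability at most $3\delta^2$.

Let $Z$ be the set of positions in $V^3$ where $X$ is nonzero. Fix bases for which the number $n$ of elements of $Z$ in the cross satisfies

$$
n\le3\delta^2|Z|. \tag{9}
$$

**Step 2: reconstruction from the cross.** Let $M_1$ be the matrix of entries $X_{ijl}$ with rows $i\in V$ and columns $(j,l)\in I_2\times I_3$. Since $I_2$ and $I_3$ are bases, every linear relation among its rows also holds among the full slices $(X_{ijl})_{j,l\in V}$. No such slice is zero, so no row is zero. Hence $|V|\le n$.

The rows indexed by $I_1$ span all rows. Choose a nonsingular submatrix of size $\operatorname{rank}M_1$ with row set $J_1\subseteq I_1$ and determinant $d_1$. By Cramer's rule,
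$$d_1X_{ijl}=\sum_{i'\in J_1}c^{(1)}_{ii'}X_{i'jl}\qquad\text{on }V^3,$$
where each $c^{(1)}_{ii'}$ is a determinant of size at most $p$ in the entries of $M_1$. Repeating this in the other two modes gives

$$
d_1d_2d_3\,X_{ijl}=\sum_{(i',j',l')\in J_1\times J_2\times J_3}c^{(1)}_{ii'}c^{(2)}_{jj'}c^{(3)}_{ll'}\,X_{i'j'l'} .
$$

The right side is a polynomial of degree at most $4p$ in the $n$ nonzero entries of the cross. It is nonzero exactly for $(i,j,l)\in Z$.

**Step 3: counting supports.** Fix $n$. The list of polynomials is determined by the following choices.

- The $n$ nonzero positions in the cross can be chosen in at most $p^{3n}$ ways. Their first indices determine $V$.
- The three bases can be chosen in at most $8^n$ ways, since $|V|\le n$.
- The three submatrices can be chosen in at most $8^n$ ways. Each is specified by a nonzero term of its determinant, which is a subset of the $n$ positions.

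Each list has at most $p^3$ polynomials, and hence at most $\binom{4p^4+n}n\le(5p^4)^n$ zero-patterns. For large $p$, the set $Z$ therefore belongs to a deterministic family of at most $(320p^7)^n\le p^{8n}$ sets.

**Step 4: union bound.** Suppose that $r\le\frac p{43}\sqrt{\kappa/\log p}$. By (9) and $\delta\le3r/p$,
$$|Z|\ge68\,n\log p/\kappa .$$
At most $n$ elements of $Z$ are diagonal, and each set of size two or three is the support of exactly six triples. For large $p$ we have $\kappa\le\log p$. The probability that a fixed set $Z$ with these properties avoids $\Omega$ is thus at most

$$
e^{-\kappa(|Z|-n)/6}\le p^{-11n}.
$$

If $X$ vanishes on $\Omega$, then $Z$ avoids $\Omega$. The probability that such an $X$ exists is at most $\sum_{n\ge1}p^{8n}p^{-11n}=o(1)$. Finally, $\log(qp^2)\ge\eta\log p$ gives the comparison with $H_*$. ∎

## Glossary

**Available pair.** A pair whose sector is uncolored and can join the atom's class without completing an edge.

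**Color class.** The set of sectors learned by one atom.

**Conflict hypergraph.** The hypergraph formed by the supports of the observed off-diagonal entries.

**Pinned coordinate.** A small coordinate that enters an observed off-diagonal entry together with large coordinates of its own atom in all other modes.

**Stable mask.** A mask satisfying (B), or satisfying (A) with $\Omega$ symmetric. For such a mask, the final coloring defines a local minimum of the loss.
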